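# Sharp Excitation Conditions for Convex Optimization-Based Identification under Feedback and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much excitation is needed to identify a linear stochastic system by a convex criterion when the regressors may be unbounded and generated by arbitrary feedback. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the information matrix. First, we prove that the $|t|^l$ criterion is strongly consistent if $(\log\lambda_{\max})^{2/\min(l,2)}=o(\lambda_{\min})$, and that $o$ cannot be replaced by $O$. Every Lipschitz criterion, including the Huber, Log-cosh and Quantile costs, obeys the same law with $l=1$. These criteria can therefore fail under the Lai–Wei condition, even for Gaussian noise. Second, we give a recursive algorithm without tuning parameters that, for symmetric noise, attains the bounds of all these criteria at once and also handles noise without a mean. Third, for noise of tail index $\alpha\in(0,2)$, we show that this algorithm attains the excitation exponent $2/\alpha$ and that no estimator has a smaller one.

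## I. Introduction

A basic model in identification and adaptive control is the stochastic system
$$y_{k+1}=\theta^{*T}x_k+w_{k+1},\qquad k\ge1,\tag{1}$$
with observed regressor $x_k\in\mathbb R^d$, scalar output $y_{k+1}$, noise $w_{k+1}$ and unknown parameter $\theta^*$. In closed loop, $x_k$ depends on past data and need not be stationary, mixing or bounded. The information in the data is then measured by
$$V_n=I+\sum_{k=1}^nx_kx_k^T,\qquad \lambda_n=\lambda_{\min}(V_n),\qquad L_n=1+\log\lambda_{\max}(V_n).$$

For least squares (LS), the required excitation is classical. Lai and Wei [1] proved that the squared error is $O(L_n/\lambda_n)$ almost surely (a.s.) if the noise has a conditional moment of order above two. They also showed that the condition $L_n=o(\lambda_n)$ cannot be relaxed to $L_n=O(\lambda_n)$. Their bound underlies the theory of self-tuning regulators [2]. Similar conditions are known for generalized linear models [3], and for projected recursions with binary observations [4], saturated observations and an absolute-value cost [5], or nonlinear dynamics [6]. These extensions use bounded regressors or a known compact parameter set.

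Ding, Zhao and Chen [7] studied the general convex criterion
$$\widehat\theta_{n+1}\in\mathop{\arg\min}_{\theta\in\mathbb R^d}\ \sum_{k=1}^n\Phi(y_{k+1}-\theta^Tx_k).\tag{2}$$
They proved strong consistency of (2), and of associated recursions, for centered, identically distributed, geometrically $\phi$-mixing regressors. They asked for convergence rates and for guidance on the choice of $\Phi$. For independent samples, convex criteria can be ranked by asymptotic variance [8]. Under feedback a prior question arises: with how little excitation does a given criterion still converge?

Heavy-tailed noise is a main reason to leave LS, and it has been studied for adaptive data in the bandit literature. With a noise moment of order $q\in(1,2)$, Huber-type estimators have confidence radius $n^{(2-q)/(2q)}$ up to logarithms [9], [10]. These results allow asymmetric noise, but they require bounded regressors and known bounds on the moment and on $\theta^*$. Symmetric noise without a mean is treated in [11] by repeating each regressor, which a dynamic system does not permit.

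The contributions of this paper are as follows.

- First, we prove that (2) has squared error $O(L_n^{2/\min(l,2)}/\lambda_n)$ a.s., where $l$ is the growth order of $\Phi$ (Theorem 1). The resulting excitation condition is sharp for every criterion and every noise distribution covered (Theorem 3).
- Second, we give one recursive algorithm with squared error $O(L_n^{2/p}/\lambda_n)$ a.s. whenever the noise is symmetric and has a moment of order above $p\in(0,2]$. It uses neither $p$ nor any bound on $\theta^*$ or $x_k$ (Theorem 2).
- Third, we prove that for noise of tail index $\alpha<2$ the critical excitation over all estimators is $\lambda_n=L_n^{2/\alpha+o(1)}$ (Theorem 4 and Corollary 1). For Cauchy noise the exponent is $2$.

Section II treats the criterion (2), and Section III the recursive algorithm. Section IV gives the examples that prove sharpness, and Section V concludes. The longer proofs are in the Appendix.

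*Notation.* We write $\|u\|_V^2=u^TVu$, and $\mathbb I$ for an indicator. The letters $c,C$ denote positive deterministic constants, and $K$ denotes an a.s. finite random constant. All three may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$. In almost sure statements, the constants in $O(\cdot)$ and $\asymp$ may depend on the sample path. Put
$$b_k=x_k^TV_k^{-1}x_k=1-\frac{\det V_{k-1}}{\det V_k}\in[0,1),\qquad s_n=3+\sum_{k\le n}b_k .$$
The Cauchy–Schwarz inequality, the bound $1-1/z\le\log z$ and an integral comparison give, respectively,
$$(x_k^Tu)^2\le b_k\|u\|_{V_k}^2,\qquad s_n\le(3+d)L_n,\qquad\sum_{k\ge1}\frac{b_k}{s_k\log^2s_k}\le1.\tag{3}$$

## II. Convex Optimization-Based Identification Criteria under Feedback

We use the following assumptions.

**A1)** $\Phi$ is convex, $\Phi(t)>\Phi(0)=0$ for $t\ne0$, and one of the following holds.

- (i) $\Phi$ is Lipschitz. We then set $l=1$ and let $\varphi$ be its right derivative.
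- (ii) $\Phi$ has a derivative $\varphi$, and for some $l>1$ and $\kappa\in\{0,1\}$, uniformly in $a\in\mathbb R$ and $t\neq0$,
$$B(a,t):=\Phi(a-t)-\Phi(a)+\varphi(a)t\ \asymp\ t^2(\kappa+|a|+|t|)^{l-2}.\tag{4}$$

**A2)** For some filtration $\{\mathcal F_k\}$, $x_k$ is $\mathcal F_k$-measurable. The noise $w_{k+1}$ is $\mathcal F_{k+1}$-measurable, independent of $\mathcal F_k$, and distributed as a fixed random variable $w$.

**A3)** $\mathbb P(w\ne0)>0$, $\mathbb E|w|^q<\infty$ for some $q>\max(l,2l-2)$, and
$$D(t):=\mathbb E[\Phi(w-t)-\Phi(w)]\asymp t^2\quad\text{for }|t|\le1.$$

By convexity, A1) implies
$$c|t|-C\le\Phi(t)\le C(|t|+|t|^l),\qquad|\varphi(t)|\le C(1+|t|)^{l-1}.\tag{5}$$
In case (ii), A3) gives $\mathbb E\varphi(w)=-D'(0)=0$.

**Remark 1.** Case (i) contains the least absolute deviation (LAD), Huber, Log-cosh and Quantile functions. Case (ii) contains $|t|^l$ for every $l>1$, with $\kappa=0$. Indeed, $B(a,t)/t^2$ is then homogeneous of degree $l-2$ and extends to a continuous positive function on $|a|+|t|=1$. So A1) covers every function tabulated in [7].

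**Remark 2.** Suppose, as in [7], that $w$ has an even density that is positive and continuous at $0$. Given the moment condition, $D(t)\asymp t^2$ then holds for the $|t|^l$, Huber and Log-cosh functions. For the Quantile function of level $\gamma$, evenness is replaced by $\mathbb P(w<0)=\gamma$. This centering is necessary because $x_k\equiv1$ is allowed. The moment order in A3) is below the order $2l+\epsilon_0$ used in [7].

The main tool says that a sum of random convex functions cannot fall below $-O(L_n)$, however the regressors are chosen.

**Proposition 1.** *Let $1\le p\le2$, and let $x_k$ be $\mathcal F_k$-measurable. Let $(f_k,Y_k)$ be $\mathcal F_{k+1}$-measurable, independent of $\mathcal F_k$, and distributed as $(f,Y)$. Here $f$ is a random convex function on $\mathbb R$, $Y\ge1$, and $\mathbb EY^q<\infty$ for some $q>p$. Assume:*

- *P1) $f(t)\ge-CY^p$ and $|f(t)|\le C(Y+|t|)^{p-1}|t|$ for all $t$, and $f(t)\to\infty$ as $|t|\to\infty$.*
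- *P2) $\mathbb Ef(t)\asymp t^2$ for $|t|\le1$.*
- *P3) If $p>1$, then $f$ is differentiable, and $\Delta(a,t)=f(a+t)-f(a)-f'(a)t$ satisfies $\Delta(a,zt)\ge cz^p\Delta(a,t)$ for all $a,t$ and $z\ge1$.*

*Then, almost surely,*
$$\sum_{k=1}^nf_k(x_k^Tu)\ge-K(L_n+\|u\|^p)\qquad\text{for all }n\ge1,\ u\in\mathbb R^d.\tag{6}$$

*Proof.* See Appendix B. ∎

**Remark 3.** The proof integrates the exponentiated criterion over $u$, as in the method of mixtures [12]. The drift inequality it uses is a form of stochastic mixability [13]. For arbitrary mixing measures, that property requires exponential moments. Here the mixing measures have convex potentials, and we show that on this class a moment of order above $p$ is enough.

**Theorem 1.** *Assume A1)–A3), and put $p=\min(l,2)$. Almost surely on $\{\lambda_n\to\infty\}$, the minimum in (2) is attained for all large $n$, and every choice of minimizers satisfies*
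$$\|\widehat\theta_{n+1}-\theta^*\|_{V_n}^2=O(L_n^{2/p}),\qquad\text{hence}\qquad\|\widehat\theta_{n+1}-\theta^*\|^2=O\Big(\frac{L_n^{2/p}}{\lambda_n}\Big).$$
*In particular, $\widehat\theta_n\to\theta^*$ a.s. on $\{L_n^{2/p}=o(\lambda_n)\}$.*

*Proof.* We apply Proposition 1 to perturbations of the criterion that remain convex. The perturbations differ for $l=1$, $1<l<2$ and $l\ge2$. See Appendix C. ∎

## III. Recursive Identification Algorithm

Theorem 1 shows a trade-off. A slowly growing $\Phi$ tolerates heavier tails but needs more excitation, and Theorem 3 will show that this cost remains when the noise is light-tailed. We avoid the trade-off by taking Newton-type steps for a Huber function whose threshold is learned online.

**Algorithm 1.** Choose any $\theta_1\in\mathbb R^d$, and set $P_0=I$, $s_0=3$, $\sigma_1=0$. For $k\ge1$, compute
$$
\begin{aligned}
&P_k=P_{k-1}-\frac{P_{k-1}x_kx_k^TP_{k-1}}{1+x_k^TP_{k-1}x_k},\qquad b_k=x_k^TP_kx_k,\qquad s_k=s_{k-1}+b_k,\\
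&\tau_k=\big(s_k(\log s_k)^2\exp(\sigma_k^2)\big)^{1/2},\qquad e_k=y_{k+1}-\theta_k^Tx_k,\\
&I_k=\mathbb I_{[b_k\le1/4,\ |e_k|>\tau_k]},\qquad\psi_k=(1-I_k)e_k+I_k\tau_k\operatorname{sgn}(e_k),\\
&\theta_{k+1}=\theta_k+P_kx_k\psi_k,\qquad\sigma_{k+1}=\sigma_k+b_kI_k .
\end{aligned}
$$

Here $P_k=V_k^{-1}$, and each step costs $O(d^2)$ operations.

**Remark 4.** Clipping the innovation is a classical device [14], also used in [10]. Enlarging a bound after each truncation is the idea of stochastic approximation with expanding truncations [15], which [7] applies to the estimate. Algorithm 1 applies it to the innovation, weights each truncation by $b_k$, and never truncates when $b_k>1/4$. The factor $\exp(\sigma^2)$ is chosen for two properties. It dominates $\exp(C\sigma)$, the possible amplification of the error by truncations. Also, adding a constant to $\sigma$ changes its logarithm only by a factor $1+o(1)$.

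The analysis has two steps:

- bound the error in terms of the weighted number of truncations;
- bound that number in terms of the prediction errors, and close the loop.

Define
$$t_k=x_k^T(\theta^*-\theta_k),\qquad W_k=\|\theta^*-\theta_k\|_{V_{k-1}}^2,\qquad J_k=\mathbb I_{[b_k\le1/4,\ |t_k|+|w_{k+1}|>\tau_k]}.$$
Note that $I_k\le J_k$. Let $\bar w_{k+1}$ be the projection of $w_{k+1}$ onto $[-\tau_k,\tau_k]$, and set
$$(m_k,\zeta_k)=\begin{cases}(-2t_k\bar w_{k+1},\ b_k\bar w_{k+1}^2),&b_k\le1/4,\\(0,\ w_{k+1}^2),&b_k>1/4.\end{cases}$$

**Lemma 1.** *On every sample path,*
$$W_{k+1}\le(1+3b_kJ_k)W_k-\tfrac12(1-b_k)t_k^2+m_k+2\zeta_k.\tag{7}$$

**Lemma 2.** *Assume A2) with $w$ symmetric. Let $A_k\ge1$ be nondecreasing and $\mathcal F_k$-measurable, with $\sum_k\zeta_k/A_k<\infty$ a.s. Then, almost surely,*
$$W_{n+1}+\sum_{k\le n}(1-b_k)t_k^2=O(A_ne^{9\sigma_n}),\tag{8}$$
$$\sum_{k\ge1}b_kJ_k\frac{\tau_k^2}{A_ke^{9\sigma_k}}<\infty.\tag{9}$$

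Both lemmas are proved in Appendix D.

**Theorem 2.** *Assume A2) with $w$ symmetric. Let $0<p\le2$, and suppose $\mathbb E|w|^q<\infty$ for some $q>p$. Then Algorithm 1 satisfies*
$$\|\theta_{n+1}-\theta^*\|_{V_n}^2+\sum_{k=1}^n\frac{\big(x_k^T(\theta_k-\theta^*)\big)^2}{1+x_k^TP_{k-1}x_k}=O(L_n^{2/p})\quad\text{a.s.}\tag{10}$$
*In particular, $\|\theta_{n+1}-\theta^*\|^2=O(L_n^{2/p}/\lambda_n)$ a.s.*

*Proof.* The left sides of (8) and (10) coincide. By (3), it suffices to bound them by $O(s_n^{2/p})$.

*Case $p<2$.* We may assume $q\le2$. Fix $\epsilon>0$ with $q-2\epsilon>p$, and put
$$N_k=\max(\tau_k^2,s_k^{2/p}),\qquad A_k=N_k^{1-\epsilon}.$$
For $b_k\le1/4$, use $\min(w^2,\tau_k^2)\le|w|^qN_k^{1-q/2}$. For $b_k>1/4$, use $\min(1,w^2/A_k)\le|w|^qA_k^{-q/2}$. In both cases,
$$\mathbb E[\min(1,\zeta_k/A_k)\mid\mathcal F_k]\le Cb_kN_k^{\epsilon-q/2}\le Cb_ks_k^{-(q-2\epsilon)/p}.$$
By (3), the sum of the right side is bounded by a constant. Hence $\sum_k\zeta_k/A_k<\infty$ a.s., and Lemma 2 applies.

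Since $N_k\ge\exp(\sigma_k^2)$,
$$A_ke^{9\sigma_k}\le CN_k^{1-\epsilon/2}.\tag{11}$$
At indices with $\tau_k^2\ge s_k^{2/p}$ we have $N_k=\tau_k^2$. By (9) and (11), the increments of $\sigma$ at these indices have a finite sum. At every other index, $\sigma_k^2\le(2/p-1)\log s_k$. Considering the last index $k\le n$ of the second kind, if there is one, gives
$$\sigma_n\le\sqrt{(2/p-1)\log s_n}+K.$$
Thus $N_n=O(s_n^{2/p+\delta})$ for every $\delta>0$. For small $\delta$, (8) and (11) give the claim.

*Case $p=2$.* Take $A_k=s_k\log^2s_k$. Since $\zeta_k\le4b_kw_{k+1}^2$, (3) shows that Lemma 2 applies. Since $\exp(\sigma^2-9\sigma)\ge c$, (9) gives $\sum_kb_kJ_k<\infty$ a.s.

We have $\mathbb E[m_k\mid\mathcal F_k]=0$ and $\mathbb E[m_k^2\mid\mathcal F_k]\le C(1-b_k)t_k^2$. Also $\mathbb E[\zeta_k^r\mid\mathcal F_k]\le Cb_k$ for $1\le r\le\min(q/2,2)$. Lemma A1 therefore gives
$$\sum_{k\le n}m_k\le\tfrac14\sum_{k\le n}(1-b_k)t_k^2+K,\qquad\sum_{k\le n}\zeta_k=O(s_n).$$
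Summing (7), we obtain
$$W_{n+1}+\tfrac14\sum_{k\le n}(1-b_k)t_k^2\le Ks_n+3\sum_{k\le n}b_kJ_kW_k .$$
The discrete Gronwall inequality finishes the proof. ∎

**Remark 5.** The bound (10) needs no excitation condition and no noise density. For $p=2$ it is the classical LS bound used in adaptive control [1], [2]. So the robustness of Algorithm 1 costs nothing in order of magnitude when the noise is light-tailed.

## IV. Examples Showing Sharpness

Both examples have $d=2$ and are analyzed exactly. As in the counterexample of [1], past noise is fed back into the regressor.

*Example 1) Failure of a given criterion.* Let $\theta^*=0$. For constants $M\ge2$ and $\epsilon\in(0,1)$, set
$$\vartheta_j=\sum_{i=1}^jM^{-i}y_{2i},\qquad x_{2j-1}=M^j(1,-\vartheta_{j-1})^T,\qquad x_{2j}=(0,\epsilon z_j)^T.\tag{12}$$
If $l\ge2$, take $z_j=1$. If $l<2$, take $z_j=j^{1/l}$ for $j\in\{1,2,4,8,\dots\}$ and $z_j=0$ otherwise. The odd steps let a wrong parameter fit the noise. The even steps supply excitation at little cost in the criterion.

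**Theorem 3.** *Let $\Phi$ and the i.i.d. noise satisfy A1) and A3), and put $p=\min(l,2)$. For large $M$ and small $\epsilon$, the system (12) satisfies A2) and, almost surely,*
$$L_n\asymp n,\qquad\lambda_n\asymp L_n^{2/p},\qquad\liminf_{n\to\infty}\|\widehat\theta_n-\theta^*\|>0 .$$

*Proof.* See Appendix E. ∎

For instance, take Gaussian noise and the LAD, Huber or Log-cosh function. Then $\lambda_n\asymp L_n^2$, so LS and Algorithm 1 converge, while (2) does not.

*Example 2) Failure of every estimator.* Consider the following noise.

**A4)** $w$ has an even density $f_w$ of bounded variation, and $f_w(t)\asymp(1+|t|)^{-1-\alpha}$ for some $\alpha\in(0,2)$.

This includes the symmetric $\alpha$-stable laws and the Student laws with $\alpha$ degrees of freedom. An estimator is any sequence of measurable functions of $\{x_k,y_{k+1}\}_{k\le n}$. It may depend on $f_w$. Like (2) and Algorithm 1, it is not told how the regressors are generated.

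**Theorem 4.** *Fix a density satisfying A4), and let $d=2$. No estimator converges in probability to $\theta^*$ for all systems that satisfy A2), $\|\theta^*\|\le2$, and*
$$L_n\to\infty,\qquad\liminf_{n\to\infty}\ \lambda_n\Big(\frac{\log^3L_n}{L_n}\Big)^{2/\alpha}>0\quad\text{a.s.}\tag{13}$$

*Proof.* We construct a feedback system whose data are close in total variation to those of a mixture of open-loop systems with distant parameters. See Appendix F. ∎

**Corollary 1.** *Assume A4). Consider the systems satisfying A2) for which, almost surely, $\lambda_n\to\infty$ and $\lambda_n\ge L_n^\beta$ for all large $n$.*

- *If $\beta>2/\alpha$, Algorithm 1 is strongly consistent for all of them, in every dimension.*
- *If $\beta<2/\alpha$, no estimator is consistent for all of them, already for $d=2$.*

*Proof.* For the first claim, apply Theorem 2 with $2/\beta<p<q<\alpha$. For the second, note that (13) implies $\lambda_n\to\infty$ and $\lambda_n\ge L_n^\beta$ eventually. ∎

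**Remark 6.** These results settle the choice of $\Phi$ as far as the excitation exponent is concerned.

| Method | Noise moment of order above | Excitation exponent |
|---|---|---|
| LAD, Huber, Log-cosh, Quantile | $1$ | $2$ |
| $\lvert t\rvert^l$, $1<l<2$ | $l$ | $2/l$ |
| $\lvert t\rvert^l$, $l\ge2$ | $2l-2$ | $1$ |
| Algorithm 1, symmetric noise | any unknown $p\in(0,2]$ | at most $2/p$ |

Under A4) with $1<\alpha<2$, the criteria $|t|^l$ with $l\uparrow\alpha$ approach the best exponent of any estimator, and the Lipschitz criteria do not.

For $\alpha$-stable noise, LS has no finite exponent. Take $d=1$ and $x_k=k^{-1/2}$, so that $\lambda_n$ eventually exceeds every power of $L_n$. The LS error is stable with scale proportional to $(\sum_{k\le n}k^{-\alpha/2})^{1/\alpha}/\sum_{k\le n}k^{-1}$, which diverges.

## V. Concluding Remarks

Under arbitrary feedback, the excitation that a convex criterion needs is determined by its growth at infinity. For symmetric power-law noise of infinite variance, the exponent that the best estimator needs is determined by the tail index, and one recursion attains it for every index.

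Three questions remain open. The first is the exact lower-order factor between Theorems 2 and 4. The second is whether a recursion can attain these bounds for asymmetric noise. The third is whether knowledge of the feedback law lowers the threshold.

## Appendix A. Technical Lemmas

**Lemma A1.** *Let $\{\mathcal F_k\}$ be any filtration and $1<r\le2$. Let $X_k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E[|X_k|^r\mid\mathcal F_k]\le C\delta_k$, where $\delta_k$ is finite and $\mathcal F_k$-measurable. For every $\epsilon>0$, almost surely,*
$$\Big|\sum_{k\le n}(X_k-\mathbb E[X_k\mid\mathcal F_k])\Big|\le\epsilon\sum_{k\le n}\delta_k+K\quad\text{for all }n.$$

*Proof.* Chow's theorem [16, Theorem 2.17] states that a martingale converges a.s. on the event where the conditional $r$-th absolute moments of its increments are summable. Put $U_k=1+\sum_{j\le k}\delta_j$. Since $\sum_k\delta_k/U_k^r\le C$, the series $\sum_k(X_k-\mathbb E[X_k\mid\mathcal F_k])/U_k$ converges. Apply Kronecker's lemma if $U_k\to\infty$, and summation by parts otherwise. ∎

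**Lemma A2** (Robbins and Siegmund [17]). *Let $Z_k,\beta_k,\gamma_k$ be finite, nonnegative and adapted to $\{\mathcal G_k\}$, with $\mathbb E[Z_{k+1}\mid\mathcal G_k]\le Z_k+\beta_k-\gamma_k$. If $\sum_k\beta_k<\infty$ a.s., then a.s. $Z_k$ has a finite limit and $\sum_k\gamma_k<\infty$.*

**Lemma A3.** *Let $1\le p\le2$. Let $F:\mathbb R^d\to\mathbb R$ be convex and coercive, with a minimizer $u_0$ such that, for some $c_0\in(0,1]$,*
$$F(u_0+zv)-F(u_0)\ge c_0z^p\,[F(u_0+v)-F(u_0)]\quad\text{for all }v\text{ and }z\ge1.\tag{14}$$
*Let $\pi$ be the probability measure with density proportional to $e^{-F}$. Put $\mathcal K=\{F\le F(u_0)+1\}$ and, for $x\in\mathbb R^d$, $\rho=\max_{u\in\mathcal K}|x^Tu|$. The following hold with constants depending only on $d,p,c_0$.*

*(a) $\pi\{u:|x^Tu|\ge\rho/2\}\ge c$.*

*(b) Suppose $|X(u)|\le a|x^Tu|$, and put $z=a\rho$. Then $\int|X|\,d\pi\le Cz$, and*
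$$\log\int e^Xd\pi-\int X\,d\pi\le\begin{cases}Cz^2,&z\le c,\\C(z^2+z^{p/(p-1)}),&p>1,\ z\text{ arbitrary}.\end{cases}$$

*Proof.* We may assume $F(u_0)=0$. Let $g(u)=\inf\{s>0:u-u_0\in s(\mathcal K-u_0)\}$. By (14), $F\ge c_0g^p-1$. The set $\{g\le s\}$ has volume $s^d|\mathcal K|$. Hence
$$e^{-1}|\mathcal K|\le\int e^{-F}du\le\int e^{c_0g^p/2-F}du\le C|\mathcal K|.\tag{15}$$

Choose $u_1\in\mathcal K$ with $|x^Tu_1|=\rho$. The set $\frac34u_1+\frac14\mathcal K$ lies in $\mathcal K$, has volume $4^{-d}|\mathcal K|$, and $|x^Tu|\ge\rho/2$ on it. With (15), this proves (a).

Put $N=1+2g$. Then $|x^Tu|\le\rho N(u)$, so $|X|\le zN$. By (15), $\int e^{cN^p}d\pi\le C$, which gives $\int|X|\,d\pi\le Cz$. For small $z$,
$$\log\int e^Xd\pi-\int X\,d\pi\le\int(e^X-1-X)\,d\pi\le z^2\int N^2e^{zN}d\pi\le Cz^2.$$
For $p>1$ and $z$ bounded away from zero, use Young's inequality $zN\le cN^p+Cz^{p/(p-1)}$. ∎

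## Appendix B. Proof of Proposition 1

For a constant $\eta\in(0,1]$ to be chosen, define
$$F_n(u)=\sum_{i=1}^d|u_i|^p+\eta\sum_{k\le n}f_k(x_k^Tu),\qquad Z_n=\int e^{-F_n}du,\qquad d\pi_n=Z_n^{-1}e^{-F_n}du.$$
Each $f_k$ is bounded below, so $F_n$ is coercive.

Moreover, $F_n$ satisfies (14) with $c_0$ independent of $n$, $\eta$ and the sample path. For $p=1$ this is convexity. For $p>1$ the gradient vanishes at $u_0$, so $F_n(u_0+v)-F_n(u_0)$ is the sum of the first-order Taylor remainders of the terms of $F_n$. Each remainder has the required scaling, by P3) and by (4) applied to $|t|^p$.

*Step 1) Truncation from above.* By P2) and convexity, $\mathbb Ef(t)\ge c\min(t^2,1)$ for all $t$. By P1) and Fatou's lemma, there is $t_0$ such that $\mathbb E\min(f(t),1)\ge1/2$ for $|t|\ge t_0$. For $|t|\le t_0$, since $2p-2\le p$,
$$\mathbb E(f(t)-M)_+\le\mathbb Ef(t)^2/M\le Ct^2/M.$$
So for a large constant $M\ge1$, the function $\bar f=\min(f,M)$ satisfies, for all $t$,
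$$\mathbb E\bar f(t)\ge c\min(t^2,1),\qquad|\bar f(t)|\le CY^p,\qquad|\bar f(t)|\le CY^{p-1}|t|.\tag{16}$$
For $|t|>1$, the last bound follows from $\bar f\le M$ and $f(t)\ge|t|f(\operatorname{sgn}t)$.

*Step 2) We show that $\sup_nZ_n<\infty$ a.s.* Put $\bar f_k=\min(f_k,M)$ and $G_k=\int\bar f_k(x_k^Tu)\,d\pi_{k-1}$. Define $H_k$ by
$$\log\frac{Z_k}{Z_{k-1}}\le\log\int e^{-\eta\bar f_k(x_k^Tu)}d\pi_{k-1}=:-\eta G_k+H_k.$$
By Jensen's inequality, $H_k\ge0$. Let $\rho_k$ be the number $\rho$ of Lemma A3 for $F_{k-1}$ and $x_k$, and put $\delta_k=\min(\rho_k^2,1)$. Both are $\mathcal F_k$-measurable. By (16) and Lemma A3(a),
$$\mathbb E[G_k\mid\mathcal F_k]\ge c\delta_k.$$

If $\rho_k\le1$, apply Lemma A3(b) with $z=C\eta Y_k^{p-1}\rho_k$. When $p=1$, take $\eta$ small enough that $z\le c$. When $p>1$, note that $p/(p-1)\ge2$. This gives
$$|G_k|\le CY_k^{p-1}\rho_k,\qquad H_k\le C\eta^2\rho_k^2Y_k^p.\tag{17}$$

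If $\rho_k>1$, use that $\eta\bar f_k$ takes values in an interval of length $C\eta Y_k^p$. Then $H_k$ is at most this length and, by Hoeffding's lemma, at most its square. Thus
$$|G_k|\le CY_k^p,\qquad H_k\le C\min(\eta Y_k^p,\eta^2Y_k^{2p}).\tag{18}$$

By dominated convergence, $\mathbb E\min(\eta Y^p,\eta^2Y^{2p})=o(\eta)$ as $\eta\to0$. We can therefore fix $\eta$ and $c_1>0$ such that
$$\mathbb E[-\eta G_k+H_k\mid\mathcal F_k]\le-c_1\delta_k\quad\text{for all }k.$$
By (17) and (18), Lemma A1 applies to $G_k\mathbb I_{[\rho_k\le1]}$ with $r=2$. It also applies to $G_k\mathbb I_{[\rho_k>1]}$ and to $H_k$ with $r=\min(q/p,2)$. Hence $\log Z_n\le K-\frac{c_1}2\sum_{k\le n}\delta_k\le K$.

*Step 3) From the integral to a pointwise bound.* For $j\ge0$, let $Q_j=\{v:\sum_i|v_i|\le2^{-j}\}$ and $\chi_{kj}=\mathbb I_{[\lambda_{\max}(V_k)\le2^j]}$. For each of the $2d$ vertices $v$ of $Q_j$, we have $\sum_k\chi_{kj}(x_k^Tv)^2\le2^{-j}$.

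For $|t|\le1$, both $\mathbb Ef(t)$ and $\mathbb Ef(t)^2$ lie in $[0,Ct^2]$. Doob's inequality then gives
$$\mathbb E\sup_n\Big|\sum_{k\le n}\chi_{kj}f_k(x_k^Tv)\Big|^2\le C2^{-j}.$$
This is summable over $j$ and the vertices, so all these suprema are bounded by one $K$.

Take $j=\lceil\log_2\lambda_{\max}(V_n)\rceil$. Then $\chi_{kj}=1$ for $k\le n$, and convexity gives $F_n\le K$ on $Q_j$. For any $u$, it follows that $F_n\le\frac12F_n(u)+K$ on $\frac12u+\frac12Q_j$. Therefore
$$Z_n\ge c\,2^{-jd}\exp\big(-\tfrac12F_n(u)-K\big).$$
By Step 2, $F_n(u)\ge-KL_n$, which gives (6). ∎

## Appendix C. Proof of Theorem 1

Put
$$S_n(u)=\sum_{k\le n}\big[\Phi(w_{k+1}-x_k^Tu)-\Phi(w_{k+1})\big].$$
By (5), $S_n$ is coercive once $\lambda_n>1$, so a minimizer exists. Write $u=\widehat\theta_{n+1}-\theta^*$, $R=\|u\|_{V_n}$ and, in this appendix, $t_k=x_k^Tu$. These all depend on $n$. We have
$$S_n(u)\le0,\qquad\|u\|\le R/\sqrt{\lambda_n},\qquad\sum_{k\le n}t_k^2=R^2-\|u\|^2.\tag{19}$$
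We work on $\{\lambda_n\to\infty\}$ and must show that $R^p=O(L_n)$.

*Case $l=1$.* On a product extension of the probability space, take independent fair signs $\xi_k$, and add $\xi_1,\dots,\xi_{k-1}$ to $\mathcal F_k$. Set
$$f_k(t)=\Phi(w_{k+1}-t)-\Phi(w_{k+1})-\epsilon\xi_kt,\qquad Y_k=1+|w_{k+1}|.$$
For small $\epsilon>0$, (5) gives $f_k(t)\ge c|t|-CY_k$. Also $|f_k(t)|\le C|t|$ and $\mathbb Ef_k=D$. Proposition 1 with $p=1$ and (19) give
$$\epsilon\sum_{k\le n}\xi_kt_k\le K(L_n+\|u\|).\tag{20}$$

By Fubini's theorem, for almost every path of the original system, (20) holds for almost every sign sequence. Fix such a path, and suppose that $R/L_n\to\infty$ along a subsequence. Along it, (19) and (20) imply $\mathbb P_\xi(\sum_k\xi_kt_k\ge R/2)\to0$.

However, for large $n$ this sum is symmetric, has variance at least $R^2/2$, and has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality the probability is at least $1/24$, a contradiction.

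*Case $1<l<2$.* Set
$$f_k(t)=-\varphi(w_{k+1})t+\tfrac12B(w_{k+1},t),\qquad Y_k=1+|w_{k+1}|.$$
This function is convex and has mean $D/2$. By (4) and (5),
$$f(t)\ge-CY^{l-1}|t|+ct^2(Y+|t|)^{l-2}.$$
The right side is homogeneous of degree $l$ in $(Y,t)$ and tends to infinity with $|t|$, so it is at least $-CY^l$. The bound on $|f|$ in P1) follows from (5), and P3) follows from (4). Since $S_n(u)=\sum_kf_k(t_k)+\frac12\sum_kB(w_{k+1},t_k)\le0$, Proposition 1 with $p=l$ gives
$$\sum_{k\le n}B(w_{k+1},t_k)\le K(L_n+\|u\|^l).\tag{21}$$

Call $k$ *bad* if $|w_{k+1}|^l>L_k$, and *good* otherwise. By Markov's inequality and (3),
$$\mathbb E\sum_{k\text{ bad}}b_k\le C\,\mathbb E\sum_kb_kL_k^{-q/l}<\infty.$$
So a.s. there is $k_0$ with $\sum_{k>k_0,\ k\text{ bad}}b_k\le1/4$. By (3), $t_k^2\le b_kR^2$ for $k\le n$. Also $\|u\|_{V_{k_0}}^2\le R^2/4$ for large $n$. Hence the good indices $k\le n$ satisfy $\sum t_k^2\ge R^2/2$.

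If $R^l\le L_n$ there is nothing to prove. Otherwise $\kappa$, $|w_{k+1}|$ and $|t_k|$ are all at most $R$ for good $k\le n$. Then (4) gives $\sum_kB(w_{k+1},t_k)\ge cR^l$. With (19) and (21), this proves $R^l=O(L_n)$.

*Case $l\ge2$.* Fix $\epsilon>0$. Apply Proposition 1 with $p=2$, $f_k(t)=\epsilon t^2-\varphi(w_{k+1})t$ and $Y_k=1+|\varphi(w_{k+1})|$. The moment condition holds because $q/(l-1)>2$. Since $S_n(u)\le0$,
$$\sum_{k\le n}B(w_{k+1},t_k)\le\sum_{k\le n}\varphi(w_{k+1})t_k\le\epsilon R^2+K(L_n+\|u\|^2).\tag{22}$$

Choose $a>0$ with $\nu=\mathbb P(|w|>a)>0$. Put $\chi_k=\mathbb I_{[|w_{k+1}|>a]}$ and $h(t)=\min(|t|,1)$. For $s\in[0,1]$ we have $\mathbb Ee^{-s\chi_k}\le e^{-\nu s/2}$. Therefore
$$\int\exp\Big(\sum_{k\le n}(\nu/2-\chi_k)h(x_k^Tv)^2-\|v\|^2\Big)dv$$
is a nonnegative supermartingale, and so is a.s. bounded.

Restrict the integral to the ellipsoid $\|v-u\|_{V_n}\le1$, whose volume is $c(\det V_n)^{-1/2}$. On it, $\sum_k(h(x_k^Tv)-h(t_k))^2\le1$ and $\|v\|\le\|u\|+1$. Taking logarithms gives
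$$\frac\nu4\sum_{k\le n}h(t_k)^2\le2\sum_{k\le n}\chi_kh(t_k)^2+K(L_n+\|u\|^2).$$
By (4), $B(w_{k+1},t_k)\ge ct_k^2$ whenever $\chi_k=1$ or $|t_k|>1$. Since $t^2\le h(t)^2+t^2\mathbb I_{[|t|>1]}$, we obtain
$$R^2\le C_1\sum_{k\le n}B(w_{k+1},t_k)+K(L_n+\|u\|^2),$$
where $C_1$ is deterministic and independent of $\epsilon$. Take $\epsilon=1/(2C_1)$ in (22) and use (19). This gives $R^2=O(L_n)$. ∎

## Appendix D. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We omit time indices except on $W$. Expanding the update gives
$$W_{k+1}=W_k+t^2-2t\psi+b\psi^2.$$

If $b>1/4$, then $\psi=t+w$. Using $(t+w)^2\ge t^2/2-w^2$,
$$W_{k+1}-W_k=w^2-(1-b)(t+w)^2\le2w^2-\tfrac12(1-b)t^2.$$

If $b\le1/4$, then $\psi$ is the projection of $t+w$ onto $[-\tau,\tau]$. So $\psi=\bar w+\gamma t$ for some $\gamma\in[0,1]$, and we can take $\gamma=1$ when $J=0$. Since $b\psi^2\le2b\bar w^2+t^2/2$,
$$W_{k+1}\le W_k-\tfrac12t^2+2Jt^2-2t\bar w+2b\bar w^2.$$
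By (3), $t^2\le b(W_k+t^2)$, so $t^2\le\frac43bW_k$. This gives (7). ∎

*Proof of Lemma 2.* Let $\mathcal G_k=\mathcal F_k\vee\sigma(|w_{k+1}|)$. This is a filtration, and $J_k$ and $\zeta_k$ are $\mathcal G_k$-measurable. Given $\mathcal G_k$, the noise equals $\pm|w_{k+1}|$ with equal probabilities. Hence
$$\mathbb E[m_k\mid\mathcal G_k]=0,\qquad\tfrac12J_k\le\mathbb E[I_k\mid\mathcal G_k]\le J_k.$$
Apply Lemma A1 to $b_kI_k$, with $\delta_k=b_kJ_k$ and $\epsilon=1/6$. Since $\sigma_{n+1}\le\sigma_n+1/4$, it yields
$$\sum_{k\le n}b_kJ_k\le3\sigma_n+K.\tag{23}$$

Put $\Gamma_0=1$ and $\Gamma_k=A_k\exp(3\sum_{j\le k}b_jJ_j)$. Then $\Gamma_k$ is $\mathcal G_k$-measurable and $\Gamma_k\ge(1+3b_kJ_k)\Gamma_{k-1}$. By (7),
$$\mathbb E\Big[\frac{W_{k+1}}{\Gamma_k}\,\Big|\,\mathcal G_k\Big]\le\frac{W_k}{\Gamma_{k-1}}+\frac{2\zeta_k}{A_k}-\frac{(1-b_k)t_k^2}{2\Gamma_k}.$$
Lemma A2 shows that $W_{n+1}=O(\Gamma_n)$ and $\sum_k(1-b_k)t_k^2/\Gamma_k<\infty$. The sequence $\Gamma_n$ is nondecreasing, and $\Gamma_n=O(A_ne^{9\sigma_n})$ by (23). This proves (8).

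If $J_k=1$, then $b_k\le1/4$, and $|w_{k+1}|$ or $|t_k|$ exceeds $\tau_k/2$. Hence
$$b_kJ_k\tau_k^2\le4\zeta_k+2(1-b_k)t_k^2.$$
Dividing by $A_ke^{9\sigma_k}$ and summing proves (9). ∎

## Appendix E. Proof of Theorem 3

The regressors (12) depend only on past outputs, so A2) holds. Write $n\in\{2m-1,2m\}$, and let $S_n$ be as in Appendix C. Since $y_{2i}=w_{2i}$ is integrable, $\vartheta_j$ converges a.s. to some $\vartheta$. For $u^\circ=(\vartheta,1)^T$,
$$x_{2j-1}^Tu^\circ=w_{2j}+r_j,\qquad r_j=\sum_{i\ge1}M^{-i}w_{2j+2i}.$$
The sequence $(w_{2j},r_j)$ is stationary and ergodic, and $\mathbb E|r_j|^l\le(M-1)^{-l}\mathbb E|w|^l$.

*Step 1) Eigenvalues.* We have $\lambda_{\max}(V_n)\asymp M^{2m}$, so $L_n\asymp n$. Also $\sum_{j\le m}z_j^2\asymp m^{2/p}$. For large $m$ and every $u$,
$$\|u\|_{V_n}^2\ge c\epsilon^2m^{2/p}u_2^2+M^{2m}(u_1-\vartheta_{m-1}u_2)^2.$$
Since $\vartheta_m$ is bounded, $m^{2/p}=O(\lambda_n)$. Conversely,
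$$\sum_{j\le m}(w_{2j}+r_j)^2\le\Big(\sum_{j\le m}|w_{2j}+r_j|^p\Big)^{2/p}=O(m^{2/p}),$$
so $\|u^\circ\|_{V_n}^2=O(m^{2/p})$. Thus $\lambda_n\asymp L_n^{2/p}$.

*Step 2) The wrong parameter fits well.* Let $\mu=\mathbb E\Phi(w)>0$. By (5), we can choose $M$ with $\mathbb E\Phi(-r_1)\le\mu/4$. By the ergodic theorem, the odd steps contribute at most $-\frac34\mu m+o(m)$ to $S_n(u^\circ)$.

For $|u_2|\le1$ and large $m$, (5) bounds the absolute contribution of the even steps to $S_n(u)$ by
$$C\epsilon|u_2|\sum_{j\le m}(1+|w_{2j+1}|+z_j)^l\le C_2\epsilon|u_2|m.\tag{24}$$
Here $C_2$ is deterministic, by the strong law and $\sum_{j\le m}z_j^l\le2m$. Choose $\epsilon$ with $C_2\epsilon\le\mu/4$. Then, for all large $n$,
$$\min_uS_n(u)\le S_n(u^\circ)\le-\mu m/3.\tag{25}$$

*Step 3) The minimizers stay away from zero.* Suppose that minimizers $u=(u_1,u_2)^T$ have $u_2\to0$ along a subsequence. By minimality,
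$$\Phi(w_{2m}-x_{2m-1}^Tu)\le\sum_{k\le n}\Phi(w_{k+1})=O(m),$$
so $x_{2m-1}^Tu=O(m)$ by (5). Now
$$x_{2j-1}^Tu=u_2(w_{2j}+r_j)+M^j(u_1-\vartheta u_2).$$
Taking $j=m$ gives $u_1-\vartheta u_2=O(mM^{-m})$.

For $j\le m-\sqrt m$, use $\Phi(w-t)-\Phi(w)\ge-|\varphi(w)t|$. For the remaining $j$, use $\Phi\ge0$. The odd steps then contribute at least
$$-|u_2|\sum_{j\le m}|\varphi(w_{2j})(w_{2j}+r_j)|-O(mM^{-\sqrt m})\sum_{j\le m}|\varphi(w_{2j})|-\sum_{m-\sqrt m<j\le m}\Phi(w_{2j}).$$
All summands are integrable, by (5) and Hölder's inequality. By the ergodic theorem, this expression is $o(m)$. By (24), the even steps also contribute $o(m)$. This contradicts (25). ∎

## Appendix F. Proof of Theorem 4

*Step 1) Construction.* For a large constant $k_0$, put $n_k=k+k_0$ and
$$\epsilon_k=\frac{(\log n_k)^{1/4}}{n_k},\qquad h_k=\Big(\frac{n_k}{\log^2n_k}\Big)^{1/\alpha},\qquad M_0=1,\quad M_k=n_k^{2+1/\alpha}M_{k-1}.$$
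Given a sequence $a=(a_k)_{k\ge1}$ with $a_k\in\{0\}\cup[h_k,2h_k]$, define
$$\vartheta_k=\sum_{j\le k}\frac{a_j}{M_j},\qquad x_k=M_k(1,-\vartheta_{k-1})^T,\qquad\theta(a)=(\vartheta_\infty,1)^T.$$
Since $a_j/M_j\le2n_j^{-2}/M_{j-1}$, we have $0\le\vartheta_\infty\le1$ and
$$x_k^T\theta(a)=a_k+r_k,\qquad0\le r_k:=M_k\sum_{j>k}\frac{a_j}{M_j}\le4n_k^{-2}.$$

We define three laws for the sequence $(a_k,y_{k+1})_{k\ge1}$. In each, $x_k$ is the above function of $a_1,\dots,a_{k-1}$.

- Under $\mathbb Q$, the $a_k$ are independent. Each is $0$ with probability $1-\epsilon_k$, and is otherwise uniform on $[h_k,2h_k]$. The outputs are $y_{k+1}=a_k+r_k+w_{k+1}$, with i.i.d. noise of density $f_w$ independent of $a$.
- Under $\mathbb Q'$, the same holds with $r_k$ deleted. The pairs $(a_k,y_{k+1})$ are then independent.
- Under $\mathbb P_0$, the pairs are independent, $y_{k+1}$ has density $f_w$, and the conditional law of $a_k$ given $y_{k+1}$ is the same as under $\mathbb Q'$.

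Given $a$, the law $\mathbb Q$ describes system (1) with deterministic regressors and parameter $\theta(a)$. The law $\mathbb P_0$ describes system (1) with $\theta^*=0$ and randomized output feedback. It satisfies A2) with $\mathcal F_k=\sigma(a_j,y_{j+1}:j<k)$.

*Step 2) The laws are close.* Bounded variation gives $\int|f_w(y-r)-f_w(y)|\,dy\le C|r|$. Conditioning on $a$, we get $\mathrm{TV}(\mathbb Q,\mathbb Q')\le C\sum_kn_k^{-2}$.

Let $g_k$ be the convolution of $f_w$ with the uniform law on $[h_k,2h_k]$. Then
$$g_k\le Ch_k^\alpha f_w.\tag{26}$$
Indeed, for $|y|\le4h_k$ we have $g_k(y)\le1/h_k$ and $f_w(y)\ge ch_k^{-1-\alpha}$. For $|y|>4h_k$, A4) gives $g_k(y)\le Cf_w(y)$.

Under $\mathbb Q'$, the density of $y_{k+1}$ is $(1-\epsilon_k)f_w+\epsilon_kg_k$. The conditional laws of $a_k$ agree under $\mathbb Q'$ and $\mathbb P_0$. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence, and using (26),
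$$\mathrm{KL}(\mathbb Q'\|\mathbb P_0)\le\sum_k\epsilon_k^2\int\frac{g_k^2}{f_w}\,dy\le C\sum_k\frac1{n_k(\log n_k)^{3/2}}.$$
By Pinsker's inequality, for $k_0$ large,
$$\mathrm{TV}(\mathbb Q,\mathbb P_0)\le1/2.\tag{27}$$

*Step 3) Both laws satisfy (13).* The $a_k$ are independent under both laws. We have $\mathbb Q(a_k\ne0)=\epsilon_k$ and, by (26),
$$\mathbb P_0(a_k\ne0)=\int\frac{\epsilon_kg_kf_w}{(1-\epsilon_k)f_w+\epsilon_kg_k}\,dy\ge\frac{\epsilon_k}{1+C\epsilon_kh_k^\alpha}\ge\frac{\epsilon_k}2.$$
For large $j$, the probability that $a_k=0$ throughout $2^j\le k<2^{j+1}$ is thus at most $\exp(-cj^{1/4})$. This is summable. So a.s., for every large $n$, there is $k\in[n/4,n)$ with $a_k\ge h_k$.

For this $k$, we have $x_k-(M_k/M_{k+1})x_{k+1}=(0,a_k)^T$. Hence, for every $u$,
$$h_k^2u_2^2\le2\|u\|_{V_n}^2,\qquad M_k^2(u_1-\vartheta_{k-1}u_2)^2\le\|u\|_{V_n}^2.$$
Since $M_k\ge h_k$ and $0\le\vartheta_{k-1}\le1$, it follows that $\lambda_n\ge c(n/\log^2n)^{2/\alpha}$. Also $L_n\asymp\log M_n\asymp n\log n$. Together these give (13).

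*Step 4) Conclusion.* Suppose that an estimator is consistent for every system in the theorem. Let $E_n$ be the event that its second coordinate at time $n$ exceeds $1/2$. Then $\mathbb P_0(E_n)\to0$.

For $\mathbb Q$-almost every $a$, the open-loop system with parameter $\theta(a)$ satisfies the hypotheses, and the second coordinate of $\theta(a)$ is $1$. So $\mathbb Q(E_n\mid a)\to1$, and $\mathbb Q(E_n)\to1$ by dominated convergence. This contradicts (27). ∎
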